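# ADDITIVE ITERATION COUNTS FOR LINEAR AND NONLINEAR DUAL-DUAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gatica and Heuer solve two-fold saddle point systems by applying the Bramble–Pasciak transformation twice, and their estimate multiplies the losses of the stages. We show that the costs add, for any number $k$ of blocks and also for nonlinear laws. Consider a block tridiagonal system whose Schur complements are bounded below by given preconditioners. Let $L_j$ and $w_j$ bound its diagonal and off-diagonal blocks in the norms of these preconditioners, and put $T=(\sum L_j)^{1/2}+\sum w_j$. With explicit weights, the repeated transformation gives a matrix that is symmetric and positive definite in a special inner product, with condition number at most $1+T^2$. If the diagonal blocks are gradients of smooth convex functions and the assumptions hold for every linearization, an iteration that never inverts the law halves the error every $\lceil 64T\rceil$ steps, from any initial guess. For systems of dual-dual type whose block norms are large compared with $\sqrt k$, we prove a lower bound for linear-span methods that make one forward sweep per step. It matches the linear rate with asymptotically sharp constant, and the nonlinear rate up to an absolute constant.

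*2020 Mathematics Subject Classification.* 65F10, 65N22, 65K15.

*Key words and phrases.* Dual-dual mixed formulation, multiple saddle point problem, conjugate gradient method, nonlinear constitutive law.

## 1. Introduction

Dual-dual mixed methods keep the gradient as an unknown, next to the flux and the potential. The constitutive law then enters only the first of three block rows, where it is evaluated and never inverted. This makes them attractive for nonlinear materials [9]. For linear problems, Gatica and Heuer [8] applied the transformation of Bramble and Pasciak [3] twice and obtained a system suited to the conjugate gradient (CG) method.

Suppose that the three nested Schur complements are preconditioned with condition numbers $K_1,K_2,K_3$. Lemma 2.1 and Theorem 2.3 of [8] then bound the final condition number by a multiple of $K_1K_2K_3$. We ask whether the losses really multiply, what happens when the transformation is repeated further, and whether the answer survives for the nonlinear laws that motivate the formulation.

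For two blocks, transformations of this kind are well understood [3, 19, 10]. For $k$ blocks, Sogn and Zulehner [16] proved a sharp condition number bound of order $k$ for the exact block diagonal preconditioner. This gives the minimum residual method $O(k\max K_j)$ steps per digit. Pearson and Potschka [14] introduced a symmetric preconditioner with a forward and a backward sweep, and inexact preconditioners are analysed through three-term recurrences in [2]. Block triangular preconditioners with exact Schur complements are treated in [4].

For nonlinear problems with two blocks, there are preconditioned iterations [5], optimal first-order methods [11, 15], and lower bounds [18]. A three-block problem of our form arises in decentralized optimization [17]. It is solved there with inner Chebyshev loops, at a cost given by the product of the square roots of three separate condition numbers. We know of no optimal bound for nonlinear problems with three or more blocks under assumptions on the Schur complements.

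We show that the cost is governed by a sum $T$ of block norms, defined in (2.3). For $k$ blocks of dual-dual type one may take

$$T=\sqrt{K_1}+\sqrt{K_1K_2}+\dots+\sqrt{K_{k-1}K_k}. \tag{1.1}$$

The block norms can be much smaller than the terms in (1.1), as they are for the model problem of [8]. In the linear case the repeated transformation has condition number at most $1+T^2$. When all $K_j$ are equal, the resulting iteration count has the same order as that of the minimum residual method. What is new here is that CG attains it, with the dependence on each block and with a sharp constant.

In the nonlinear case, for gradients of smooth convex functions, $O(T)$ steps per digit suffice globally, with an absolute constant. The iteration is assembled from known parts and does not use the transformation. Its analysis rests on a new growth estimate that is uniform in $k$ (Lemma 3.3).

The paper is organized as follows. Section 2 treats the repeated transformation (Theorem 2.3), and Section 3 treats nonlinear systems (Theorem 3.1). Section 4 gives lower bounds for methods with one forward sweep per step (Theorem 4.1). In Section 5 we return to the model problem of [8] and obtain iteration counts proportional to the square root of the contrast, for linear and nonlinear laws. All results refer to exact arithmetic.

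## 2. Repeated transformation of dual-dual type linear systems

Let $X_1,\dots,X_k$, $k\ge2$, be finite-dimensional real spaces. We consider

$$B_{j-1}x_{j-1}+(-1)^{j-1}A_jx_j+B_j^*x_{j+1}=f_j,\qquad j=1,\dots,k, \tag{2.1}$$

where the $A_j$ are symmetric positive semidefinite. Terms with an index out of range are omitted. The system is of *dual-dual type* if $A_2=\dots=A_k=0$. The case studied in [8] is $k=3$.

Let $Q_j$ be a symmetric positive definite preconditioner on $X_j$. From now on $Q_j$ defines the inner product and the norm $|\cdot|$ of $X_j$, and adjoints and gradients refer to these inner products. In matrix terms, every product that lands in $X_j$ is followed by $Q_j^{-1}$. We multiply row $j$ by $(-1)^{j-1}$, put $C_j:=(-1)^{j-1}B_j$, and rename the right-hand side. The system becomes

$$\mathcal Ax:=\operatorname{diag}(A_j)\,x+\mathcal Cx=f,\qquad (\mathcal Cx)_j:=C_j^*x_{j+1}-C_{j-1}x_{j-1}, \tag{2.2}$$

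where $\mathcal C$ is skew-symmetric. The Schur complements are

$$S_1:=A_1,\qquad S_{j+1}:=A_{j+1}+C_jS_j^{-1}C_j^*.$$

We make two assumptions.

**(A1)** $0\le A_j\le L_jI$ and $\|C_j\|\le w_j$, with known numbers $L_1\ge1$, $L_2,\dots,L_k\ge0$ and $w_1,\dots,w_{k-1}\ge1$.

**(A2)** $S_j\ge I$ for $j=1,\dots,k$.

Put

$$w_0:=(L_1+\dots+L_k)^{1/2},\qquad T_j:=w_0+\dots+w_{j-1},\qquad T:=T_k,\qquad \Lambda:=1+T^2. \tag{2.3}$$

If also $S_j\le K_jI$, then $C_jC_j^*\le K_jC_jS_j^{-1}C_j^*\le K_jK_{j+1}I$. For systems of dual-dual type this gives (1.1).

We set $w_k:=0$ and $T_{k+1}:=T$, and we write $d_1:=w_1$ and $d_j:=w_{j-1}+w_j$ for $j\ge2$. The weights of the transformation are

$$q_j:=L_j+T_jd_j,\qquad \rho_j:=q_1+\dots+q_j+\frac jk,\qquad \mu_j:=\rho_j-\frac1k. \tag{2.4}$$

Thus $\mu_1=q_1$ and $\mu_{j+1}=\rho_j+q_{j+1}$. The sum $\sum_{i\le j}T_id_i$ telescopes to $T_jT_{j+1}-w_0^2$, so that

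$$1\le q_j\le\mu_j<\rho_j\le T_jT_{j+1}+1\le\Lambda. \tag{2.5}$$

Define the block lower triangular matrix $\mathcal P$ and the transformed matrix $\mathcal M$ by

$$(\mathcal Px)_j:=q_jx_j-\rho_{j-1}C_{j-1}x_{j-1},\qquad \mathcal M:=\mathcal P^{-1}\mathcal A.$$

Let $\mathcal A_j$ and $\mathcal P_j$ be the leading sections with $j$ blocks, and let $\mathcal M_j:=\mathcal P_j^{-1}\mathcal A_j$. The inner product will be given by $\mathcal H:=\mathcal H_k$, where

$$\mathcal H_1:=q_1I,\qquad \mathcal H_{j+1}:=\begin{pmatrix}\mathcal H_j(\rho_j\mathcal M_j-I)&0\\0&q_{j+1}I\end{pmatrix}. \tag{2.6}$$

For $k=3$ this is the construction of [8]. In the notation used there, take

$$A_0=\frac{q_1}{\rho_1}Q_1,\qquad \rho=\frac{\rho_1}{\rho_2},\qquad M_0=\frac{q_2}{\rho_2}Q_2,\qquad P=\frac{q_3}{\rho_2}Q_3.$$

The preconditioned matrix of [8] is then $\rho_2\mathcal M$, and the inner product in which it is symmetric is $\mathcal H/\rho_2$.

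The first lemma is the identity of Bramble and Pasciak, applied once for each block.

**Lemma 2.1.** *The matrices $\mathcal H_j$ and $\mathcal H_j\mathcal M_j$ are symmetric for all $j$.*

*Proof.* This is clear for $j=1$. Let $E:=(0,\dots,0,C_j)$ and $\mathcal N:=\rho_j\mathcal M_j-I$. Since $\mathcal P_j^{-1}E^*=E^*/q_j$, we have

$$\mathcal M_{j+1}=\begin{pmatrix}\mathcal M_j&q_j^{-1}E^*\\ q_{j+1}^{-1}E\mathcal N&q_{j+1}^{-1}\big(A_{j+1}+\rho_jq_j^{-1}C_jC_j^*\big)\end{pmatrix}.$$

By induction, $\mathcal H_j\mathcal N$ and $\mathcal H_j\mathcal N\mathcal M_j$ are symmetric. Moreover $\mathcal H_jE^*=q_jE^*$. Hence the upper right block of $\mathcal H_{j+1}\mathcal M_{j+1}$ is $q_j^{-1}\mathcal N^*\mathcal H_jE^*=\mathcal N^*E^*$. This is the adjoint of its lower left block. □

Instead of estimating one transformation after the other, we treat all of them at once.

**Lemma 2.2.** *Let (A1) and (A2) hold, and let $1\le n\le k$. Every real eigenvalue of $\mathcal M_n$ lies in $[1/\mu_n,1]$.*

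*Proof.* The block pivots of $\mathcal A_n-\lambda\mathcal P_n$ are

$$F_1=A_1-\lambda q_1I,\qquad F_{j+1}=A_{j+1}-\lambda q_{j+1}I+(1-\lambda\rho_j)\,C_jF_j^{-1}C_j^*.$$

We show that they are invertible for real $\lambda$ outside the interval. For $\lambda<0$ they are all positive definite.

Let $0\le\lambda<1/\mu_n$. We claim that

$$(1-\lambda\mu_j)S_j\le F_j\le S_j,\qquad j=1,\dots,n. \tag{2.7}$$

For $j=1$ this follows from (A2). If (2.7) holds for some $j<n$, then $0<1-\lambda\rho_j\le1-\lambda\mu_j$ gives

$$(1-\lambda\rho_j)S_j^{-1}\le(1-\lambda\rho_j)F_j^{-1}\le S_j^{-1}.$$

Therefore $F_{j+1}\le S_{j+1}$. Using $A_{j+1}\ge0$ and (A2), we also obtain

$$F_{j+1}\ge(1-\lambda\rho_j)S_{j+1}-\lambda q_{j+1}I\ge(1-\lambda\mu_{j+1})S_{j+1}.$$

Now let $\lambda>1$ and $R_j:=-F_j/\lambda$. Then $R_1\ge(q_1-L_1)I=T_1w_1I$, and

$$R_{j+1}=q_{j+1}I-\lambda^{-1}A_{j+1}-\frac{\lambda\rho_j-1}{\lambda^2}\,C_jR_j^{-1}C_j^*.$$

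With $c:=T_jT_{j+1}\ge1$, the bound (2.5) yields

$$c\lambda^2-(\lambda\rho_j-1)\ge(c\lambda-1)(\lambda-1)>0.$$

So the last coefficient in $R_{j+1}$ lies strictly between $0$ and $T_jT_{j+1}$. If $R_j\ge T_jw_jI$ and $j<k$, it follows that

$$R_{j+1}>\Big(T_{j+1}(w_j+w_{j+1})-T_jT_{j+1}\frac{w_j^2}{T_jw_j}\Big)I=T_{j+1}w_{j+1}I.$$

Thus all $R_j$ are positive definite. □

We write

$$r(t):=\frac{\sqrt{1+t^2}-1}{\sqrt{1+t^2}+1}=e^{-2\operatorname{arsinh}(1/t)},\qquad \|x\|^2:=\sum_j|x_j|^2.$$

**Theorem 2.3.** *Let (A1) and (A2) hold. Then $\mathcal H$ defines an inner product, $\mathcal M$ is symmetric with respect to it, and the spectrum of $\mathcal M$ lies in $[1/(1+T^2),1]$. For the CG method in this inner product, and for the Chebyshev iteration on this interval, the errors satisfy*

$$\|e^m\|_{\mathcal{HM}}\le2\,r(T)^m\|e^0\|_{\mathcal{HM}},\qquad \|e^m\|\le2\big(\sqrt k\,\Lambda\big)^k\,r(T)^m\|e^0\|. \tag{2.8}$$

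*Proof.* Suppose that $\mathcal H_j>0$, which is true for $j=1$. By Lemma 2.1 the spectrum of $\mathcal M_j$ is real. By Lemma 2.2 it lies in $[1/\mu_j,1]$. Since $\rho_j/\mu_j-1=1/(k\mu_j)$, we obtain

$$(k\Lambda)^{-1}\mathcal H_j\le\mathcal H_j(\rho_j\mathcal M_j-I)\le\Lambda\mathcal H_j.$$

In particular $\mathcal H_{j+1}>0$. Induction proves the assertions on $\mathcal H$ and on the spectrum. With (2.5), it also gives

$$(k\Lambda)^{-k}I\le\mathcal{HM}\le\Lambda^kI.$$

The first estimate in (2.8) is the standard one for condition number $\Lambda$. The second follows from this equivalence of norms. □

A step of the Chebyshev iteration costs one product with $\mathcal A$ and one forward substitution. The CG method also needs the images of its vectors under $\mathcal H$. Since $\mathcal{HM}=\mathcal M^*\mathcal H$, these can be updated with one product with $\mathcal M^*$ per step.

The prefactor in the second estimate of (2.8) is independent of the dimensions, but it is exponential in $k$. The iteration of the next section has no such factor.

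## 3. Nonlinear systems

We now replace $A_jx_j-f_j$ by $\nabla J_j(x_j)$ and consider

$$\nabla J(x)+\mathcal Cx=0,\qquad J(x):=\sum_jJ_j(x_j). \tag{3.1}$$

For a convex function $\varphi$, let $\varphi^c(p):=\sup_y\{(p,y)-\varphi(y)\}$ be its conjugate. The nonlinear Schur complements are the functions

$$\Phi_1:=J_1,\qquad \Phi_{j+1}(y):=J_{j+1}(y)+\Phi_j^c(-C_j^*y).$$

The assumptions take the following form.

**(N1)** Each $J_j$ is convex with $L_j$-Lipschitz gradient, and $\|C_j\|\le w_j$, with $L_j$ and $w_j$ as in (A1).

**(N2)** Each function $\Phi_j-\frac12|\cdot|^2$ is convex.

If the $J_j$ are of class $C^2$, the Hessian of $\Phi_j$ is the Schur complement $S_j$ of a linearization of (3.1). Hence (N1) and (N2) hold whenever (A1) and (A2) hold for every linearization. The functions $\Phi_j$ are used only in the analysis.

Under (N2), $\nabla\Phi_j$ is a bijection with inverse $\nabla\Phi_j^c$. Forward elimination shows that (3.1) is equivalent to

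$$\nabla\Phi_j(x_j)=-C_j^*x_{j+1}\quad(j<k),\qquad \nabla\Phi_k(x_k)=0.$$

So there is a unique solution $\hat x$.

Let $N:=\lceil64T\rceil$ and $W:=\operatorname{diag}(W_jI)$, where $W_j:=2L_j+2Nd_j$. A *cycle* starts from $z^{-1}=z^0=x^0$ and computes, for $n=1,\dots,N$,

$$\begin{aligned}
y^n&=\tfrac{n-1}{n+1}\,x^{n-1}+\tfrac2{n+1}\,z^{n-1},\\
z^n&=z^{n-1}-W^{-1}\Big(n\nabla J(y^n)+\mathcal C\big((2n-1)z^{n-1}-(n-1)z^{n-2}\big)\Big),\\
x^n&=\tfrac{n-1}{n+1}\,x^{n-1}+\tfrac2{n+1}\,z^n.
\end{aligned} \tag{3.2}$$

The next cycle starts from $x^N$. Each step uses every $\nabla J_j$, $B_j$, $B_j^*$ and $Q_j^{-1}$ once. The scheme combines the accelerated primal-dual averaging of [6] with the operator extrapolation of [12]. Restarting such schemes under a growth condition on a gap function is the approach of [1, 7].

**Theorem 3.1.** *Let (N1) and (N2) hold. For every $x^0$, one cycle gives*

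$$\max_j|x_j^N-\hat x_j|\le\tfrac12\max_j|x_j^0-\hat x_j|.$$

The proof needs an upper and a lower estimate for the gap function

$$\mathcal G(x,v):=J(x)-J(v)+(\mathcal Cv,x).$$

For a sequence of nonnegative weights $c=(c_j)$ we write $\|x\|_c^2:=\sum_jc_j|x_j|^2$. The upper estimate follows the usual lines [6].

**Lemma 3.2.** *Under (N1), for every $v$,*

$$N(N+1)\,\mathcal G(x^N,v)\le\|x^0-v\|_W^2.$$

*Proof.* Put $a_n:=n(n+1)/2$ and $\Delta^n:=z^n-z^{n-1}$, so that $\Delta^0=0$. We have

$$a_nx^n=a_{n-1}x^{n-1}+nz^n,\qquad x^n-y^n=\tfrac2{n+1}\Delta^n.$$

Smoothness and convexity of $J$, both used at $y^n$, give

$$a_nJ(x^n)\le a_{n-1}J(x^{n-1})+nJ(v)+n(\nabla J(y^n),z^n-v)+\|\Delta^n\|_L^2.$$

Since $(\mathcal Cv,z^n)=(\mathcal Cz^n,z^n-v)$, it follows that

$$a_n\mathcal G(x^n,v)-a_{n-1}\mathcal G(x^{n-1},v)\le n\big(\nabla J(y^n)+\mathcal Cz^n,\,z^n-v\big)+\|\Delta^n\|_L^2.$$

By (3.2),

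$$n\big(\nabla J(y^n)+\mathcal Cz^n\big)=-W\Delta^n+n\,\mathcal C\Delta^n-(n-1)\,\mathcal C\Delta^{n-1}.$$

We insert this identity, sum over $n$, and use $\frac12\|\cdot\|_W^2-\|\cdot\|_L^2=N\|\cdot\|_d^2$. The result is

$$\begin{aligned}
a_N\mathcal G(x^N,v)\le{}&\tfrac12\|x^0-v\|_W^2-\tfrac12\|z^N-v\|_W^2-N\sum_{n=1}^N\|\Delta^n\|_d^2\\
&+N(\mathcal C\Delta^N,z^N-v)-\sum_{n=2}^N(n-1)(\mathcal C\Delta^{n-1},\Delta^n).
\end{aligned}$$

The definition of $d_j$ implies $|(\mathcal Cu,u')|\le\frac12\|u\|_d^2+\frac12\|u'\|_d^2$. Hence the second line is at most

$$N\sum_{n=1}^N\|\Delta^n\|_d^2+\tfrac N2\|z^N-v\|_d^2,$$

and this is absorbed by the negative terms. □

The next lemma is the reason why the costs add. The function $J$ may be affine in all variables except the first. Nevertheless, the gap controls every component, and the penalties on the blocks enter only through their sum.

**Lemma 3.3.** *Let (N1) and (N2) hold, and let $\varepsilon_1,\dots,\varepsilon_k>0$. For every $x$,*

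$$\max_j|x_j-\hat x_j|^2\le2\Big(1+\sum_j\varepsilon_j\Big)\sup_v\Big\{\mathcal G(x,v)-\tfrac12\|v-\hat x\|_\varepsilon^2\Big\}.$$

*Proof.* Move the origin to $\hat x$ and subtract from $J$ its tangent at $\hat x$. By (3.1) and the skew-symmetry of $\mathcal C$, this leaves $\mathcal G$ unchanged. By induction on $j$, it replaces $\Phi_j(y)$ by

$$\Phi_j(\hat x_j+y)+(C_j^*\hat x_{j+1},y)+\text{const},$$

where the linear term is absent for $j=k$. So (N2) is preserved.

We may therefore assume that $\hat x=0$ and $J_j\ge J_j(0)=0$. Then $J_j^c$, $\Phi_j$ and $\Phi_j^c$ are also nonnegative and vanish at $0$. By (N2),

$$\Phi_j(y)\ge\tfrac12|y|^2,\qquad \Phi_j^c(p)\le\tfrac12|p|^2. \tag{3.3}$$

Let $\Gamma$ be the supremum in the statement, let $v$ be the maximizer, and put $\xi_j:=\nabla J_j(v_j)$. The optimality condition is $-\mathcal Cx=\xi+\varepsilon v$, that is,

$$-C_j^*x_{j+1}=(\xi_j-C_{j-1}x_{j-1})+\varepsilon_jv_j. \tag{3.4}$$

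Evaluating the supremum gives

$$\Gamma=\sum_j\Big(J_j(x_j)+J_j^c(\xi_j)+\tfrac{\varepsilon_j}2|v_j|^2\Big), \tag{3.5}$$

and all terms in this sum are nonnegative.

The definition of $\Phi_j$ implies $\Phi_j(y)\ge J_j(y)-(C_{j-1}u,y)-\Phi_{j-1}(u)$ for all $u$. Taking conjugates, we get

$$\Phi_j^c(\xi-C_{j-1}u)\le J_j^c(\xi)+\Phi_{j-1}(u). \tag{3.6}$$

For $j=1$ this holds with the terms containing $u$ omitted.

Now define

$$\theta_0=\theta_1:=1,\qquad \theta_{j+1}:=\theta_{j-1}+\varepsilon_j,\qquad h_0:=0,\qquad h_j:=\theta_j\Phi_j(x_j/\theta_j).$$

A convex function $\varphi$ with $\varphi(0)=0$ satisfies $\theta\varphi(y/\theta)\le\varphi(y)$ for $\theta\ge1$. We use (3.4) and convexity of $\Phi_j^c$, and then (3.6), (3.3) and this inequality:

$$\begin{aligned}
\theta_{j+1}\Phi_j^c\Big(\frac{-C_j^*x_{j+1}}{\theta_{j+1}}\Big)
&\le\theta_{j-1}\Phi_j^c\Big(\frac{\xi_j-C_{j-1}x_{j-1}}{\theta_{j-1}}\Big)+\varepsilon_j\Phi_j^c(v_j)\\
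&\le J_j^c(\xi_j)+h_{j-1}+\tfrac{\varepsilon_j}2|v_j|^2.
\end{aligned}$$

Consequently $h_1=J_1(x_1)$ and

$$h_{j+1}\le h_{j-1}+J_{j+1}(x_{j+1})+J_j^c(\xi_j)+\tfrac{\varepsilon_j}2|v_j|^2.$$

When this inequality is iterated, each term of (3.5) occurs at most once. Thus $h_n\le\Gamma$ for every $n$. Finally, (3.3) gives $|x_n|^2\le2\theta_nh_n$, and $\theta_n\le1+\sum_j\varepsilon_j$. □

*Proof of Theorem 3.1.* Put $\delta_j:=2W_j/(N(N+1))$. Since $\sum L_j=w_0^2$, $\sum d_j=2(T-w_0)$ and $N\ge64T$, we have

$$\sum_j\delta_j\le\frac{4w_0^2}{N^2}+\frac{8(T-w_0)}N\le\frac18.$$

Let $e:=\max_j|x_j^0-\hat x_j|$. Lemma 3.2 and the inequality $|a+b|^2\le\frac43|a|^2+4|b|^2$ yield

$$\mathcal G(x^N,v)\le\tfrac12\|x^0-v\|_\delta^2\le\tfrac1{12}e^2+2\|v-\hat x\|_\delta^2.$$

Lemma 3.3 with $\varepsilon_j=4\delta_j$ now gives

$$\max_j|x_j^N-\hat x_j|^2\le2\cdot\tfrac32\cdot\tfrac1{12}e^2=\tfrac14e^2.\qquad\square$$

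We have not tried to optimize the constant $64$.

## 4. Lower bounds

For the linear system (2.2), define $V_j^0:=\{0\}$ and, successively for $j=1,\dots,k$,

$$V_j^m:=V_j^{m-1}+\operatorname{span}\{f_j\}+A_jV_j^{m-1}+C_j^*V_{j+1}^{m-1}+C_{j-1}V_{j-1}^m.$$

A *one-sweep method* is any rule whose $m$-th iterate lies in $V_1^m\times\dots\times V_k^m$. Its coefficients may be chosen with full knowledge of the system.

With zero initial guess, this class contains the methods of Sections 2 and 3 and inexact Uzawa iterations without inner loops. It also contains all Krylov methods with a block diagonal or block lower bidiagonal preconditioner formed from multiples of the $Q_j$ and $B_j$. A step with both a forward and a backward substitution, as in [14], is not a single sweep.

**Theorem 4.1.** *Let $L_2=\dots=L_k=0$, so that $w_0=\sqrt{L_1}$. Define $t$ in either of the following ways.*

(i) *For any $a>0$ with $2a+2<\min_{0\le j<k}w_j^2$,*

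$$t:=(1+1/a)^{-k/2}\sum_{j=0}^{k-1}(w_j^2-2a-2)^{1/2}.$$

(ii) *If $w_0=\dots=w_{k-1}=w>1$, then $t:=(k-1)(w-1)$.*

*Then for every $m$ there is a system of dual-dual type satisfying (A1) and (A2), with solution $x\ne0$, on which every one-sweep method has*

$$|x_j-x_j^m|\ge\tfrac12\,r(t)^m|x_j|,\qquad j=1,\dots,k.$$

To prove this we use the familiar device of a solution that decays slowly along a chain [13, 18]. The next lemma reduces its construction to a problem about small matrices.

**Lemma 4.2.** *Let $A_j(s)$ and $C_j(s)$ be real matrix polynomials of degrees at most two and one, respectively, with $A_j(s)$ symmetric. Form $\mathcal A(s)$ as in (2.2), using transposes for the adjoints. Suppose that (A1) and (A2) hold for all $s\in[-1,1]$, and that $\mathcal A(i\sigma)$ is singular for some $0<\sigma\le1/t$. Then the conclusion of Theorem 4.1 holds.*

*Proof.* Let $U$ be the shift $(Uu)(n)=u(n+1)$ on complex sequences of period $\nu$, and put $\mathsf s:=(U-U^{-1})/(2i)$. This operator is Hermitian with spectrum in $[-1,1]$. Diagonalizing it shows that $\mathcal A(\mathsf s)$ is a direct sum of systems $\mathcal A(s)$ with $s\in[-1,1]$. It therefore satisfies (A1) and (A2). We regard it as a real system of twice the dimension.

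Give the entry $x_j(n)$ the position $p=n-j$ modulo $\nu$. Multiplication by $A_j$ or $C_j^*$ changes positions by at most $2$. Multiplication by $C_j$ lowers them by $0$, $1$ or $2$.

Let $v\ne0$ be a null vector of $\mathcal A(i\sigma)$, and put $\zeta:=\sqrt{1+\sigma^2}-\sigma$. On $\mathbb Z$ we have $\mathsf s\,\zeta^n=i\sigma\zeta^n$. Define

$$x_j(p+j):=\zeta^{p+j}v_j\quad(0\le p<\nu),\qquad f:=\mathcal A(\mathsf s)x.$$

Then $f$ is supported at the positions $-2,\dots,1$. By induction, $V_j^m$ is supported at the positions $-2-2km,\dots,2m-1$. Hence

$$|x_j-x_j^m|^2\ge|x_j|^2\,\frac{\sum_{p=2m}^{\nu-3-2km}\zeta^{2p}}{\sum_{p=0}^{\nu-1}\zeta^{2p}}.$$

The quotient tends to $\zeta^{4m}$ as $\nu\to\infty$, and $\zeta^2=r(1/\sigma)\ge r(t)$. A sufficiently large $\nu$ proves the assertion. □

*Proof of Theorem 4.1.* (i) Put $b_j:=(w_j^2-2a-2)^{1/2}$. Let $X_j=\mathbb R^2$ with coordinates $(\xi,\eta)$ for $j<k$, and let $X_k$ be the line $\eta=0$. We identify symmetric matrices with their quadratic forms and define

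$$A_1:=\xi^2+\eta^2+(b_0s\xi+\sqrt a\,\eta)^2,\qquad C_j^*(\xi,\eta):=\big(b_js\xi+\sqrt a\,\eta,\ -\sqrt{a+1}\,\xi\big).$$

For the moment let $A_j:=\eta^2$ for $1<j<k$, and $A_k:=0$.

These intermediate diagonal blocks are removed as follows. For each $j$ with $1<j<k$, add one scalar unknown to each of $X_1,\dots,X_{j-1}$. Give the first of them the diagonal entry $1$. Couple consecutive ones by the entry $1$, and couple the last one to $\eta\in X_j$ by the entry $1$. The added unknowns have Schur complements equal to $1$, and their elimination contributes exactly $\eta^2$ to $S_j$.

The enlarged system is of dual-dual type. For $|s|\le1$ we have $\|A_1\|\le1+b_0^2+a\le L_1$. Each $C_j$ is a direct sum of unit entries and one block with squared Frobenius norm at most $b_j^2+2a+2=w_j^2$. So (A1) holds, and we may compute with the small system.

For real $s$ we claim that $S_j\ge I$ and, for $j<k$, that $(S_j)_{\eta\eta}\le a+1$. This is true for $j=1$. If it holds for $j$, then the form $S_j^{-1}$ at $(\xi',\eta')$ is at least $\eta'^2/(a+1)$. Hence $S_{j+1}\ge\xi^2+\eta^2$. Also,

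$$(S_{j+1})_{\eta\eta}=1+a(S_j^{-1})_{\xi\xi}\le1+a.$$

This proves (A2).

Now let $s=i\sigma$ with $\sigma\ge0$. Write

$$S_j=\alpha_j\xi^2+\gamma_j(\eta+i\tau_j\xi)^2,$$

where $S_k$ is taken before its restriction to $\eta=0$, with the term $\eta^2$ included. The inverse form is $(\xi'-i\tau_j\eta')^2/\alpha_j+\eta'^2/\gamma_j$. Put

$$\vartheta_j:=\frac a{a+\alpha_j},\qquad \tilde\tau_j:=\frac{b_j\sigma+\sqrt{a+1}\,\tau_j}{\sqrt a}.$$

Completing the square gives

$$\alpha_{j+1}=\frac{a+1}{\gamma_j}-\vartheta_j\tilde\tau_j^2,\qquad \gamma_{j+1}=1+\frac a{\alpha_j},\qquad \tau_{j+1}=\vartheta_j\tilde\tau_j.$$

The starting values $(\alpha_0,\gamma_0,\tau_0)=(1,a+1,0)$ reproduce $S_1=A_1$. The last pivot of the system is $\pi:=\alpha_k-\gamma_k\tau_k^2$.

As long as $\alpha_1,\dots,\alpha_{k-1}$ are positive, induction gives $\alpha_j\le1$, $\gamma_j\ge a+1$ and $\vartheta_j\ge a/(a+1)$. The numbers $u_j:=\sqrt{a+1}\,\tau_j$ then satisfy

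$$u_{j+1}\ge(1+1/a)^{-1/2}(b_j\sigma+u_j).$$

Therefore $u_k\ge\sigma t$ and $\pi\le1-\sigma^2t^2$.

At $\sigma=0$ the numbers $\alpha_1,\dots,\alpha_{k-1},\pi$ all equal $1$. Consider the first $\sigma\in(0,1/t]$ at which they are not all positive. By continuity, the first of them that is not positive vanishes there. If it is $\pi$, then $\mathcal A(i\sigma)$ is singular. If it is $\alpha_j$, the leading section with $j$ blocks is singular, and we take the remaining spaces to be $\{0\}$. In both cases Lemma 4.2 applies.

(ii) Let $R(\phi)$ be the rotation of $\mathbb R^2$ through the angle $\phi$. Put $\beta:=1+(w-1)s^2$ and $\tan\phi:=\sqrt{w-1}\,s$, and define

$$A_1:=\operatorname{diag}(1,w),\qquad C_j^*:=\sqrt w\,\big(I+\sqrt{w-1}\,s\,R(\pi/2)\big)=\sqrt{w\beta}\,R(\phi).$$

Then (A1) holds for $|s|\le1$. By induction,

$$S_j=R(\phi)^{1-j}D_jR(\phi)^{j-1},$$

where $D_j=\operatorname{diag}(1,w)$ for odd $j$ and $D_j=\beta\operatorname{diag}(w,1)$ for even $j$. Thus (A2) holds.

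Restrict $X_k$ to the coordinate axis that belongs to the smaller entry of $D_k$. The last pivot is then $1+(w-1)\sin^2((k-1)\phi)$, multiplied by $1$ or by $\beta$. Choose $\psi>0$ with $\sinh((k-1)\psi)=(w-1)^{-1/2}$, and put $\sigma:=(w-1)^{-1/2}\tanh\psi$. At $s=i\sigma$ we have $\phi=i\psi$ and $\beta>0$, and the last pivot vanishes. Moreover,

$$\sigma\le\frac{\psi}{\sqrt{w-1}}\le\frac1{(k-1)(w-1)}.$$

Lemma 4.2 applies again. □

**Corollary 4.3.** *Consider systems of dual-dual type under (A1) and (A2), and let $w_*:=\min_{0\le j<k}w_j$.*

(i) *As $w_*^2/k\to\infty$, the best worst-case asymptotic convergence factor of one-sweep methods is $\exp\big(-(2+o(1))/T\big)$. The methods of Theorem 2.3 attain it.*

(ii) *If $w_*^2\ge8k$, or if $w_0=\dots=w_{k-1}\ge2$, then every one-sweep method needs at least $\frac T8\log\frac1{2\epsilon}$ steps, in the worst case, to reach the relative error $\epsilon$. In these cases Theorem 3.1 is optimal among such methods up to an absolute constant.*

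*Proof.* For (i), choose $a=\sqrt k\,w_*$ in Theorem 4.1(i). Then $t/T\to1$, and the matching upper bound is (2.8). For (ii), choose $a=k$ in the first case and use Theorem 4.1(ii) in the second. Both give $t\ge T/4$, and $r(t)\ge e^{-2/t}$. □

## 5. Application to a dual-dual mixed method

### 5.1. The model problem

Let $\Omega\subset\mathbb R^2$ be a polygon. We consider

$$-\operatorname{div}\big(\nabla_{\boldsymbol\theta}\Psi(\cdot,\nabla u)\big)=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega.$$

The density $\Psi(x,\boldsymbol\theta)$ is continuous in $x$, is of class $C^2$ in $\boldsymbol\theta$, and satisfies

$$\kappa_0I\le\nabla_{\boldsymbol\theta}^2\Psi\le\kappa_1I$$

with $\kappa_0>0$. The contrast is $K:=\kappa_1/\kappa_0$. The linear problem of [8] corresponds to $\Psi=\frac12\boldsymbol\kappa\boldsymbol\theta\cdot\boldsymbol\theta$.

We use the spaces of [8]. Thus $X_1$ is the broken lowest order Raviart–Thomas space, $X_2\subset X_1$ is its $H(\operatorname{div})$-conforming subspace, and $X_3$ consists of the piecewise constants. The matrices $B_1$ and $B_2$ represent the forms $-\int\boldsymbol\theta\cdot\boldsymbol\tau$ and $-\int v\operatorname{div}\boldsymbol\tau$. The Galerkin scheme is (3.1), with $J_1(\boldsymbol\theta)=\int_\Omega\Psi(x,\boldsymbol\theta)\,dx$ and with linear functions $J_2,J_3$ that contain the data.

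### 5.2. Preconditioners and iteration counts

Let $G_1$ and $G_2$ be the $L^2$ Gram matrices of $X_1$ and $X_2$. The matrix $G_1$ is block diagonal, with blocks of order three. Choose a positive diagonal matrix $D$ and a symmetric positive definite matrix $P$ such that

$$c_0D\le G_2\le c_1D,\qquad P\le B_2D^{-1}B_2^*\le\omega P.$$

In this section the star denotes the transpose. Put $\chi:=c_1/c_0$. If $D$ is the diagonal of $G_2$, then $\chi$ can be bounded in terms of the smallest angle of the mesh.

**Theorem 5.1.** *With*

$$Q_1:=\kappa_0G_1,\qquad Q_2:=\frac{c_0}{\kappa_1}D,\qquad Q_3:=\frac{\kappa_0}{c_1}P,$$

*Theorem 3.1 applies to the Galerkin scheme with*

$$T=\sqrt K\,\big(1+\sqrt\chi+\sqrt{\chi\omega}\big).$$

*For a linear law, Theorem 2.3 applies with the same $T$.*

*Proof.* Every linearization satisfies $\kappa_0G_1\le A_1\le\kappa_1G_1$. Thus $S_1\ge Q_1$, and we may take $L_1=K$. Since $X_2\subset X_1$, we have $B_1G_1^{-1}B_1^*=G_2$. Therefore

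$$Q_2\le\kappa_1^{-1}G_2\le S_2\le\kappa_0^{-1}G_2,\qquad S_3\ge\kappa_0B_2G_2^{-1}B_2^*\ge Q_3.$$

This is (A2). Finally,

$$B_1Q_1^{-1}B_1^*=\kappa_0^{-1}G_2\le K\chi\,Q_2,\qquad B_2Q_2^{-1}B_2^*\le K\chi\omega\,Q_3.$$

So we may take $w_1^2=K\chi$ and $w_2^2=K\chi\omega$. □

Here each of $K_1,K_2,K_3$ can be of order $K$. The estimates of [8] then give the condition number bound $O(K^3)$, whereas Theorem 5.1 gives $O(K)$.

The constants are explicit on meshes of right isosceles triangles. In the basis with unit edge fluxes, the element Gram matrix is, up to orientation,

$$\frac16\begin{pmatrix}1&0&0\\0&2&-1\\0&-1&2\end{pmatrix},$$

with eigenvalues $\frac16,\frac16,\frac12$. Let $D$ count the triangles adjacent to each edge, and take $P=B_2D^{-1}B_2^*$. Then $\chi=3$ and $\omega=1$, and the condition number is at most

$$1+(1+2\sqrt3)^2K<1+20K$$

for every mesh size. For the constant coefficient used in the experiments of [8], this bound is below $21$. The scalar preconditioners and trial parameters used there give about $54$ on the finest mesh of [8, Table 1].

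## References

[1] D. Applegate, O. Hinder, H. Lu and M. Lubin, *Faster first-order primal-dual methods for linear programming using restarts and sharpness*, Math. Program., 201 (2023), pp. 133–184.

[2] L. Bergamaschi, A. Martínez, J. W. Pearson and A. Potschka, *Eigenvalue bounds for preconditioned symmetric multiple saddle-point matrices*, arXiv:2506.02816.

[3] J. H. Bramble and J. E. Pasciak, *A preconditioning technique for indefinite systems resulting from mixed approximations of elliptic problems*, Math. Comp., 50 (1988), pp. 1–17.

[4] M. Cai, G. Ju and J. Li, *Schur complement based preconditioners for twofold and block tridiagonal saddle point problems*, arXiv:2108.08332.

[5] L. Chen and J. Wei, *Transformed primal-dual methods for nonlinear saddle point systems*, arXiv:2208.02444.

[6] Y. Chen, G. Lan and Y. Ouyang, *Optimal primal-dual methods for a class of saddle point problems*, SIAM J. Optim., 24 (2014), pp. 1779–1814.

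[7] O. Fercoq, *Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient*, Open J. Math. Optim., 4 (2023).

[8] G. N. Gatica and N. Heuer, *Conjugate gradient method for dual-dual mixed formulations*, Math. Comp., 71 (2002), pp. 1455–1472.

[9] G. N. Gatica, N. Heuer and S. Meddahi, *On the numerical analysis of nonlinear twofold saddle point problems*, IMA J. Numer. Anal., 23 (2003), pp. 301–330.

[10] C. Greif, J. Liesen and J. Ramme, *On Bramble-Pasciak-type preconditioners and their properties*, arXiv:2611.34379.

[11] D. Kovalev, A. Gasnikov and P. Richtárik, *Accelerated primal-dual gradient method for smooth and convex-concave saddle-point problems with bilinear coupling*, Advances in Neural Information Processing Systems, 35 (2022).

[12] Y. Malitsky and M. K. Tam, *A forward-backward splitting method for monotone inclusions without cocoercivity*, SIAM J. Optim., 30 (2020), pp. 1451–1472.

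[13] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[14] J. W. Pearson and A. Potschka, *On symmetric positive definite preconditioners for multiple saddle-point systems*, arXiv:2106.12433.

[15] A. Salim, L. Condat, D. Kovalev and P. Richtárik, *An optimal algorithm for strongly convex minimization under affine constraints*, Proceedings of AISTATS, 2022.

[16] J. Sogn and W. Zulehner, *Schur complement preconditioners for multiple saddle point problems of block tridiagonal form with application to optimization problems*, IMA J. Numer. Anal., 39 (2019), pp. 1328–1359.

[17] D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov and D. Kovalev, *Decentralized optimization with coupled constraints*, arXiv:2407.02020.

[18] J. Zhang, M. Hong and S. Zhang, *On lower iteration complexity bounds for the saddle point problems*, arXiv:1912.07481.

[19] W. Zulehner, *Analysis of iterative methods for saddle point problems: a unified approach*, Math. Comp., 71 (2002), pp. 479–505.
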